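# THE CRITICAL TOLERANCE FOR STABLE APPROXIMATE SOLUTIONS TO NONMONOTONE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

We determine how small $\varepsilon$ can be if the Stampacchia $\varepsilon$-solutions of a variational inequality are to contain a nonempty-valued solution map which has closed graph and is lower semicontinuous with respect to the operator. Consider a compact convex set of diameter $D$ in any normed space, and the class of continuous operators satisfying $\langle F(y)-F(z),y-z\rangle\ge-\rho\|y-z\|^2$. On this class such a map exists if and only if $\varepsilon>\rho D^2/16$, and it can contain all the exact solutions if and only if $\varepsilon>\rho D^2/4$. We find the corresponding thresholds for every concave modulus. On a Euclidean equilateral triangle, the first threshold cannot be approached by maps with convex values.

## 1. Introduction.

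Let $V$ be a real normed space and $\Gamma$ be a norm compact convex subset of $V$ with diameter $D>0$. With a norm continuous operator $F:\Gamma\to V^*$ we associate the problem

(VI) Find $y\in\Gamma$ such that $\langle F(y),y-z\rangle\le0$ for every $z\in\Gamma$,

and, for $\varepsilon\ge0$, the Stampacchia and Minty sets of approximate solutions:

$$T(F,\varepsilon)=\{y\in\Gamma:\langle F(y),y-z\rangle\le\varepsilon\ \text{ for every }z\in\Gamma\},$$
$$\widehat T(F,\varepsilon)=\{y\in\Gamma:\langle F(z),y-z\rangle\le\varepsilon\ \text{ for every }z\in\Gamma\}.$$

To pass to the limit in optimization problems constrained by (VI), Lignola and Morgan [9] looked for a solution map which has closed graph and is lower semicontinuous. We call such a map *stable* when its values are nonempty. Their argument shows that $\widehat T(\cdot,\varepsilon)$ is stable on monotone operators for every $\varepsilon>0$. Their theorems are stated without monotonicity, but in that generality $\widehat T(F,\varepsilon)$ may be empty. We ask for the smallest tolerance at which *any* stable concept of approximate solution exists.

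Let $\mu:[0,D]\to\mathbb R$ be continuous, concave and nondecreasing, with $\mu(0)=0$ and $\mu(r)>0$ for $r>0$. We denote by $\mathcal H_\mu$ the set of continuous operators such that

$$\langle F(y)-F(z),y-z\rangle\ge-\mu(\|y-z\|)\,\|y-z\|\qquad(y,z\in\Gamma),\tag{1}$$

with the uniform metric. Every continuous operator belongs to one of these classes. For $\mu(r)=\rho r$, $\rho>0$, we write $\mathcal H_\rho$. This is the class of hypomonotone (or weakly monotone) operators, and it contains the $\rho$-Lipschitz ones.

We prove that a stable map $S$ on $\mathcal H_\mu$ with $S(F)\subset T(F,\varepsilon)$ exists if and only if

$$\varepsilon>\varepsilon_\mu:=\frac14\max_{0\le r\le D}(D-r)\,\mu(r).\tag{2}$$

Thus the norm, the dimension and the shape of $\Gamma$ enter only through $D$. We also determine when $S(F)$ can be required to contain $T(F,\delta)$. On $\mathcal H_\rho$ the answers are as follows.

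| Property | Holds if and only if |
|---|---|
| some stable map is contained in $T(\cdot,\varepsilon)$ | $\varepsilon>\rho D^2/16$ |
| some such map contains all the exact solutions | $\varepsilon>\rho D^2/4$ |
| $T(\cdot,\varepsilon)$ itself is stable | $\varepsilon\ge\rho D^2$ |

By comparison, $\widehat T(\cdot,\varepsilon)$ has empty values whenever $\varepsilon<\rho D^2/4$.

Work subsequent to [9] includes Hölder continuity of approximate solutions under concavity assumptions [2], approximate values for programs with variational inequality constraints [10], continuity properties of approximate Nash equilibria [6] and algorithms based on $\widehat T$ in the monotone case [4]. We know of no earlier determination of a critical tolerance for these classes.

Two classical tools come closest. The first is proximal regularization of hypomonotone operators (see, for example, [11]). In a Hilbert space it gives a stable map for $\varepsilon>\rho R^2/4$, where $R$ is the circumradius of $\Gamma$. This bound exceeds $\rho D^2/16$ unless $R=D/2$, by a factor tending to 2 on regular simplices. The second is the theory of essential components and continua of fixed points [8], [5]. It shows that solutions persist under perturbation, but does not single out one component consistently. Our main step supplies that choice: by coupling two copies of the problem we show that, above the level (2), only one component of the approximate solutions has nonzero index.

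Section 2 contains the lower bounds, and Section 3 constructs stable maps which match them. In Section 4 we show, using configurations of three discs, that convex values may require a strictly larger tolerance. Section 5 gives applications to optimization problems with variational inequality constraints and to the tracking of equilibria.

Open sets, boundaries and components are always understood relative to the convex set under consideration.

## 2. Approximate solutions for nonmonotone variational inequalities.

From now on $\varepsilon>0$. We use the gap function

$$g_F(y)=\max_{z\in\Gamma}\langle F(y),y-z\rangle,$$

so that $T(F,\varepsilon)=\{g_F\le\varepsilon\}$. It is continuous and nonnegative, and $|g_F-g_{F'}|\le D\|F-F'\|_\infty$.

**Definition 2.1.** *A multifunction from a metric space to $\Gamma$ is stable if it has nonempty values, has closed graph and is lower semicontinuous.*

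Since $\Gamma$ is compact, this means that the values are nonempty compact sets which vary continuously in the Hausdorff metric.

Fix $a,a'\in\Gamma$ and $\ell\in V^*$ with $\|\ell\|=1$ and $\langle\ell,a'-a\rangle=D$. The function $\tau(y)=\langle\ell,y-a\rangle$ maps $\Gamma$ onto $[0,D]$. We first examine the concept used in [9].

**Proposition 2.1.** *If $\varepsilon<\rho D^2/4$, then $\widehat T(F,\varepsilon)$ is empty for some $F\in\mathcal H_\rho$. If $V$ is a Hilbert space, the same holds for $\varepsilon<\rho R^2$, while $\widehat T(\cdot,\varepsilon)$ is stable on $\mathcal H_\rho$ for $\varepsilon>\rho R^2$.*

*Proof.* For $F=\rho(D/2-\tau)\ell$, the values of $\langle F(z),y-z\rangle$ at $z=a$ and $z=a'$ add up to $\rho D^2/2$. This proves the first assertion.

In a Hilbert space, let $c$ be the circumcentre of $\Gamma$ and take $F(z)=\rho(c-z)$. For each $y$ there is $z\in\Gamma$ with $\|z-c\|=R$ and $\langle z-c,y-c\rangle\le0$, since otherwise moving $c$ towards $y$ would decrease the radius. For this $z$ we have $\langle F(z),y-z\rangle\ge\rho R^2$.

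Now let $F\in\mathcal H_\rho$ be arbitrary and let $y$ solve (VI) for the operator $F+2\rho(\cdot-c)$. Then

$$\langle F(z),y-z\rangle\le2\rho\langle y-c,z-y\rangle+\rho\|z-y\|^2\le\rho\|z-c\|^2\le\rho R^2 .$$

For $\varepsilon>\rho R^2$ we conclude as in [9]. The function $\max_z\langle F(z),\cdot-z\rangle$ is convex, depends continuously on $F$ in the uniform norm, and takes a value smaller than $\varepsilon$. Its sublevel set at $\varepsilon$ is therefore the closure of the strict sublevel set, and is stable. ∎

**Remark 2.1.** The proof of Theorem 2.1 in [9] uses a point at which all the defining inequalities are strict. Without monotonicity, the existence of that point has to be assumed. For example, take $\Gamma=[-1,1]$ and $F_x(y)=-xy$. The set $\widehat T(F_x,1)$ equals $\{0\}$ for $x=1$ and is empty for $x>1$.

The following obstruction applies to every concept of approximate solution.

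**Lemma 2.1.** *Let $\phi:[0,D]\to\mathbb R$ be continuous, and let $\sigma\in(0,D)$ satisfy $\sigma\phi(\sigma)\ge\varepsilon$. Put*

$$F_x(y)=\big(x+\phi(\tau(y))\big)\,\ell.\tag{3}$$

*If $S$ is stable on $[0,+\infty)$ and $S(x)\subset T(F_x,\varepsilon)$ for every $x$, then $S(0)\subset\{\tau\le\sigma\}$.*

*Proof.* Taking $z=a$ gives $g_{F_x}\ge(x+\phi(\tau))\tau$. Hence $S(x)$ misses $\{\tau=\sigma\}$ for $x>0$, and misses $\{\tau\ge\sigma\}$ for large $x$.

The set of $x>0$ for which $S(x)$ meets $\{\tau>\sigma\}$ is open by lower semicontinuity. It is closed in $(0,+\infty)$ because the graph is closed and $\Gamma$ is compact. It is therefore empty, and lower semicontinuity at $0$ gives the conclusion. ∎

**Proposition 2.2.** *Let $S$ be stable on $\mathcal H_\mu$, with $S(F)\subset T(F,\varepsilon)$ for every $F$. Then:*

i) *$\varepsilon>\varepsilon_\mu$;*

ii) *if $\delta\ge0$ and $T(F,\delta)\subset S(F)$ for every $F$, then*

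$$\varepsilon>(D-r)\Big(\mu(r)+\frac\delta D\Big)\quad\text{for every }r\in(0,D].\tag{4}$$

*Proof.* Both functions $\phi$ used below satisfy

$$|\phi(t)-\phi(t')|\le\mu(r)\min\{1,|t-t'|/r\}\le\mu(|t-t'|),$$

so the operators (3) belong to $\mathcal H_\mu$.

i) Suppose that $\varepsilon\le\varepsilon_\mu$, and let $r\in(0,D)$ attain the maximum in (2). Let $\phi$ equal $\mu(r)/2$ on $[0,(D-r)/2]$, equal $-\mu(r)/2$ on $[(D+r)/2,D]$, and be affine in between. Lemma 2.1 gives $S(F_0)\subset\{\tau\le(D-r)/2\}$.

Exchanging $a$ and $a'$ replaces $\ell,\tau$ by $-\ell,D-\tau$ and turns $F_x$ into $F_{-x}$. So the lemma also gives $S(F_0)\subset\{\tau\ge(D+r)/2\}$. Thus $S(F_0)$ is empty, a contradiction.

ii) Suppose that (4) fails at $r$. Then $r<D$. Take

$$\phi(t)=\frac\delta D+\mu(r)\min\Big\{1,\frac{D-t}r\Big\},\qquad\sigma=D-r .$$

By Lemma 2.1, $a'\notin S(F_0)$. But $g_{F_0}(a')=\delta$, a contradiction. ∎

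**Remark 2.2.** Each proof uses a single family $F_0+x\ell$, $x\in\mathbb R$, of gradient operators with modulus of continuity $\mu$. The bounds therefore remain necessary for this smaller class, even if $S$ may be chosen separately for each parametric problem.

## 3. Approximate solutions above the critical tolerance.

We first recall the index of a variational inequality. Let $K$ be a compact convex subset of a normed space $W$, let $O\subset K$ be open and let $G:\overline O\to W^*$ be continuous. A *solution* is a point $w$ such that $\langle G(w),w-z\rangle\le0$ for every $z\in K$.

If a compact set $P\subset\overline O$ contains no solution, there is a continuous map $\zeta:\overline O\to K$ such that

$$\langle G(w),w-\zeta(w)\rangle\ge0\ \text{ on }\overline O,\ \text{ with strict inequality on }P .$$

To obtain it, cover $P$ by finitely many open sets $\{w:\langle G(w),w-z_j\rangle>0\}$, with $z_j\in K$. Take continuous functions $\psi_j\ge0$ supported in these sets, with $\sum\psi_j\le1$ and $\sum\psi_j>0$ on $P$. Then put $\zeta(w)=w+\sum\psi_j(w)(z_j-w)$.

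When $\partial O$ contains no solution, take $P=\partial O$ and let $i(G,O)$ be the fixed point index of $\zeta$ on $O$. A linear homotopy shows that this integer does not depend on $\zeta$. The properties of the fixed point index ([7], [1]) give the following ones.

- **(I1)** $i(G,K)=1$.
- **(I2)** If all the solutions in $\overline O$ lie in disjoint open sets $O_1,\dots,O_k\subset O$, then $i(G,O)=\sum_j i(G,O_j)$. In particular, the index is $0$ when there is no solution.
- **(I3)** Let $\mathcal O\subset[0,1]\times K$ be open, with sections $\mathcal O_t$, and let $G_t(w)$ be continuous on $\overline{\mathcal O}$. If no point $(t,w)\in\partial\mathcal O$ gives a solution for $G_t$, then $i(G_t,\mathcal O_t)$ is constant.
- **(I4)** On a product of two convex sets, $i(G_1\times G_2,O_1\times O_2)=i(G_1,O_1)\,i(G_2,O_2)$.

For (I2) one takes $P=\overline O\setminus\bigcup O_j$. For (I3) one constructs $\zeta$ with $t$ as an additional variable, and for (I4) one uses $\zeta_1\times\zeta_2$.

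The next proposition is the central estimate.

**Proposition 3.1.** *Let $F\in\mathcal H_\mu$, and let $O_1,O_2$ be disjoint open subsets of $\Gamma$ with $g_F>\varepsilon_\mu$ on their boundaries. Then*

$$i(F,O_1)\,i(F,O_2)=0 .$$

*Proof.* Choose $\varepsilon_\mu<\bar t<\varepsilon'$ with $g_F>\varepsilon'$ on both boundaries, and replace $O_k$ by $O_k\cap\{g_F<\varepsilon'\}$. The indices are unchanged. The closures are now disjoint, and $g_F=\varepsilon'$ on the boundaries.

For $(y_1,y_2)\in\overline O_1\times\overline O_2$ put $r=\|y_1-y_2\|>0$. Fix $\eta\in(0,1)$. The Hahn–Banach theorem and a partition of unity give a continuous function $J=J(y_1,y_2)\in V^*$ such that

$$\|J\|\le1,\qquad\langle J,y_1-y_2\rangle\ge(1-\eta)r .$$

The functions

$$a_1=\eta+\max_{z\in\Gamma}\langle J,z-y_1\rangle,\qquad a_2=\eta+\max_{z\in\Gamma}\langle J,y_2-z\rangle$$

are continuous and positive, and they satisfy

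$$a_1+a_2\le D-(1-\eta)r+2\eta.\tag{5}$$

For $0\le t\le\bar t$ consider the variational inequality on $\Gamma\times\Gamma$ with the operator

$$G_t(y_1,y_2)=\Big(F(y_1)+\frac t{a_1}J,\ \ F(y_2)-\frac t{a_2}J\Big).$$

A solution in $\overline O_1\times\overline O_2$ satisfies, for every $z\in\Gamma$,

$$\langle F(y_1),y_1-z\rangle\le\frac t{a_1}\langle J,z-y_1\rangle,\qquad\langle F(y_2),y_2-z\rangle\le\frac t{a_2}\langle J,y_2-z\rangle.\tag{6}$$

Both right-hand sides are at most $t<\varepsilon'$. So no solution lies on $\partial(O_1\times O_2)$, and (I3) and (I4) give

$$i(F,O_1)\,i(F,O_2)=i(G_{\bar t},O_1\times O_2).$$

Suppose that this integer is not zero. Then there is a solution for $t=\bar t$. Take $z=y_2$ in the first inequality of (6) and $z=y_1$ in the second, and add them. Using (1), we obtain

$$\bar t\Big(\frac1{a_1}+\frac1{a_2}\Big)(1-\eta)r\le-\langle F(y_1)-F(y_2),y_1-y_2\rangle\le\mu(r)\,r .$$

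Since $1/a_1+1/a_2\ge4/(a_1+a_2)$, inequality (5) yields

$$4(1-\eta)\bar t\le\mu(r)\big(D-(1-\eta)r+2\eta\big)\le4\varepsilon_\mu+\eta\,\mu(D)(D+2).$$

For small $\eta$ this contradicts $\bar t>\varepsilon_\mu$. ∎

**Proposition 3.2.** *Let $\varepsilon>\varepsilon_\mu$. For every $F\in\mathcal H_\mu$, exactly one component $C(F)$ of $\{g_F<\varepsilon\}$ has nonzero index, and its index is $1$. The set $\{(F,y):y\in C(F)\}$ is open in $\mathcal H_\mu\times\Gamma$.*

*Proof.* As $\Gamma$ is convex, the components are open and path connected, and $g_F=\varepsilon$ on their boundaries. Only finitely many of them meet the compact set $T(F,0)$. Their indices add up to $1$ by (I1) and (I2), and at most one is nonzero by Proposition 3.1.

Let $y_0\in C(F_0)$. As $\varepsilon'$ increases to $\varepsilon$, the components of $\{g_{F_0}<\varepsilon'\}$ containing $y_0$ increase to $C(F_0)$. Hence, for some $\varepsilon'\in(\varepsilon_\mu,\varepsilon)$, this component $O$ contains the compact set $T(F_0,0)\cap C(F_0)$. In particular $i(F_0,O)=1$.

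For $F$ close to $F_0$ we have $g_F<\varepsilon$ on $O$ and $g_F>\varepsilon_\mu$ on $\partial O$. Moreover $i(F,O)=1$, by (I3) applied to the segment from $F_0$ to $F$. By Proposition 3.1 the set $O$ meets $C(F)$. Being connected, it is contained in $C(F)$. ∎

The map $C$ need not have closed graph. The following lemma provides a stable map inside it. It rests on the classical idea of expanding sets continuously within a locally connected space (compare [15]).

**Lemma 3.1.** *Let $X$ be a metric space and $\Omega\subset X\times\Gamma$ be an open set with nonempty connected sections $\Omega_x$. Let $Z\subset\Omega$ be closed in $X\times\Gamma$, possibly empty. Then there is a stable map $S$ on $X$ with $Z_x\subset S(x)\subset\Omega_x$ for every $x$.*

*Proof.* Give $X\times\Gamma$ the sum metric, and let $e(x,y)=\frac12\min\{1,\operatorname{dist}((x,y),\Omega^c)\}$. For $\lambda\in[0,1]$ and a nonempty compact set $K\subset\Gamma$, put

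$$N(x,\lambda,K)=\{z\in\Gamma:\|z-y\|\le\lambda e(x,y)\text{ for some }y\in K\}.$$

This set is compact, contains $K$, equals $K$ for $\lambda=0$, and lies in $\Omega_x$ if $K$ does. By convexity, two closed balls of $\Gamma$ with centres $y,y'$ and radii $r,r'$ are at Hausdorff distance at most $\|y-y'\|+|r-r'|$. Hence $N$ is continuous.

For $t=n+\lambda$, with $n$ a nonnegative integer, define $E(x,t,y)$ by applying $N(x,1,\cdot)$ to $\{y\}$ $n$ times and then applying $N(x,\lambda,\cdot)$. The set $E(x,t,y)$ is continuous in $(x,t)$ and increases with $t$.

Any two points $y,y'\in\Omega_x$ are joined by a path in $\Omega_x$. Hence they are joined by a chain $y=y_0,\dots,y_n=y'$ with $\|y_{k+1}-y_k\|<e(x,y_k)$, which shows that $y'\in E(x,n,y)$. The same $n$ works after small changes of $x$ and $y'$.

Choose a partition of unity $\{\psi_\alpha\}$ on $X$, with locally finite supports $X_\alpha$, and points $y_\alpha$ such that $X_\alpha\times\{y_\alpha\}\subset\Omega$. The set

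$$Z'=Z\cup\bigcup_\alpha\big(X_\alpha\times\{y_\alpha\}\big)$$

is closed and is contained in $\Omega$. Let $n(x)$ be the least $n$ such that $Z'_x\subset E(x,n,y_\alpha)$ whenever $x\in X_\alpha$. The preceding paragraph and the compactness of $\Gamma$ show that $n(x)$ is finite and locally bounded. It therefore has a continuous majorant $M$. Define

$$t_\alpha(x)=\frac{M(x)\psi_\alpha(x)}{\max_\beta\psi_\beta(x)},\qquad S(x)=\bigcup_{\alpha:\,x\in X_\alpha}E(x,t_\alpha(x),y_\alpha).$$

Some $t_\alpha(x)$ equals $M(x)$, so $Z'_x\subset S(x)\subset\Omega_x$.

To check continuity at $x_0$, let $I=\{\alpha:x_0\in X_\alpha\}$ and $I_+=\{\alpha:\psi_\alpha(x_0)>0\}$. Near $x_0$, the set $S(x)$ lies between the unions of the sets $E(x,t_\alpha(x),y_\alpha)$ over $I_+$ and over $I$. Both finite unions are continuous in $x$. They agree at $x_0$, because an index in $I\setminus I_+$ contributes only the point $y_\alpha\in Z'_{x_0}$, which already belongs to the first union. ∎

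**Theorem 3.1.** *There is a stable map $S$ on $\mathcal H_\mu$ with $S(F)\subset T(F,\varepsilon)$ for every $F$ if and only if $\varepsilon>\varepsilon_\mu$.*

*Proof.* Necessity is Proposition 2.2 i). For sufficiency, apply Lemma 3.1 to the open set of Proposition 3.2, with $Z=\emptyset$. ∎

This map may omit some exact solutions. The next theorem gives the tolerance needed to keep all of them, or all the $\delta$-solutions.

**Theorem 3.2.** *Let $\delta\ge0$. There is a stable map $S$ on $\mathcal H_\mu$ with*

$$T(F,\delta)\subset S(F)\subset T(F,\varepsilon)\quad\text{for every }F$$

*if and only if (4) holds.*

*Proof.* Necessity is Proposition 2.2 ii). Assume (4). Letting $r$ tend to $0$ shows that $\varepsilon\ge\delta$.

Let $y_0\in T(F,\delta)$. For $t\in[0,1]$ consider the operator $G_t(w)=F((1-t)y_0+tw)$ on $\Gamma$. Let $w$ be any solution for $G_t$, and put $y=(1-t)y_0+tw$. Then $w$ minimizes $\langle F(y),\cdot\rangle$ on $\Gamma$. Applying (1) to $y$ and $y_0$, we get

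$$g_F(y)=(1-t)\langle F(y),y_0-w\rangle\le(1-t)\big(\delta+D\mu(tD)\big).\tag{7}$$

By (4) with $r=tD$, this is smaller than $\varepsilon$ for $t>0$.

If $\varepsilon=\delta$, it follows that every point of $T(F,\varepsilon)$ is a limit of points where $g_F<\varepsilon$. Hence $T(\cdot,\varepsilon)$ is itself stable.

If $\varepsilon>\delta$, then $g_F(y)<\varepsilon$ also for $t=0$. Let $O$ be the component of $\{g_F<\varepsilon\}$ containing $y_0$. We can apply (I3) to $\mathcal O=\{(t,w):(1-t)y_0+tw\in O\}$, and we obtain

$$i(F,O)=i(G_0,\Gamma)=1 .$$

Since (4) implies $\varepsilon>\varepsilon_\mu$, Proposition 3.2 gives $O=C(F)$. Thus $T(F,\delta)\subset C(F)$, and Lemma 3.1 applies with $Z$ equal to the graph of $T(\cdot,\delta)$. ∎

For monotone operators, (7) is a finite-step form of the descent property of the gap function used by Marcotte [12].

Taking $\mu(r)=\rho r$ in Theorem 3.1, and in Theorem 3.2 with $\delta=0$ and $\delta=\varepsilon$, we get:

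**Corollary 3.1.** *On $\mathcal H_\rho$, the map $T(\cdot,\varepsilon)$ contains a stable map if and only if $\varepsilon>\rho D^2/16$. It contains a stable map which keeps all the exact solutions if and only if $\varepsilon>\rho D^2/4$. It is itself stable if and only if $\varepsilon\ge\rho D^2$.*

## 4. Approximate solutions with convex values.

The sets $\widehat T(F,\varepsilon)$ are convex, whereas those constructed in Section 3 need not be. In this section $V$ is a Hilbert space, and we ask whether convexity can be retained. Proximal regularization gives the following standard estimate.

**Proposition 4.1.** *If $\varepsilon>\rho R^2/4$, then $T(\cdot,\varepsilon)$ has a continuous single-valued selection on $\mathcal H_\rho$.*

*Proof.* Let $c$ be the circumcentre and put $\rho'=4\varepsilon/R^2>\rho$. The operator $F+\rho'(\cdot-c)$ is strongly monotone with constant $\rho'-\rho$, so its unique solution $y$ is a Lipschitz function of $F$. For $z\in\Gamma$,

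$$\langle F(y),y-z\rangle\le\rho'\langle y-c,z-y\rangle\le\rho'\|z-c\|^2/4\le\varepsilon.\qquad∎$$

When $R=D/2$, and in particular when $\Gamma$ is centrally symmetric, convex values thus need no extra tolerance. This fails already for a triangle.

**Theorem 4.1.** *Let $\Gamma$ be an equilateral triangle in the Euclidean plane and let $\varepsilon\le\rho D^2/13$. Then no lower semicontinuous multifunction on $\mathcal H_\rho$ with nonempty convex values is contained in $T(\cdot,\varepsilon)$.*

*Proof.* We may take $\rho=1$ and let $\Gamma\subset\mathbb C$ have vertices $v_j=e^{2\pi\mathrm ij/3}$, $j=1,2,3$. Then $D^2=3$ and $\varepsilon\le3/13$. If such a multifunction existed, Michael's theorem [13], applied to the closures of its values, would give a continuous selection of $T(\cdot,\varepsilon)$. We show that there is none.

*Step 1: a torus of configurations.* Put $h=0.4$ and $\kappa=0.46$, so that

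$$h^2>\tfrac34\kappa^2,\qquad\kappa\Big(1-\frac\kappa2-\frac{2h}3\Big)>0.2315.\tag{8}$$

For $\theta=(\theta_1,\theta_2)$ in the torus $\mathbb T^2$, let $\xi_1=0$ and $\xi_2=he^{\mathrm i\theta_1}$. Consider the union of the discs of radius $h$ centred at these two points. Let $\xi_3$ be the point where the ray from $(\xi_1+\xi_2)/2$ in the direction $e^{\mathrm i\theta_2}$ leaves this union.

The three points depend continuously on $\theta$, and their mutual distances are at least $h$. One of them, say $\xi_k$, is at distance exactly $h$ from both the others. Since $\sum v_j=0$,

$$\sum_j\langle v_j,\xi_j\rangle=\sum_j\langle v_j,\xi_j-\xi_k\rangle\le2h .$$

Apply the unique translation, continuous in $\theta$, which makes the three numbers $\langle v_j,\xi_j\rangle$ equal. Each of them is then at most $2h/3$. Set

$$q_j=\xi_j+\tfrac\kappa2v_j,\qquad c_j=\xi_j-\tfrac\kappa2v_j .$$

By (8), for $j\ne k$ the maps $q_j-q_k$ and $\xi_j-\xi_k$ are linearly homotopic as maps from $\mathbb T^2$ to $\mathbb C\setminus\{0\}$. Also $\xi_3$ never lies on the segment $[\xi_1,\xi_2]$. Writing $\simeq$ for homotopy in $\mathbb C\setminus\{0\}$, we therefore have

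$$q_1-q_2\simeq e^{\mathrm i\theta_1},\qquad q_2-q_3\simeq e^{\mathrm i\theta_2}.\tag{9}$$

*Step 2: the operators.* For $j\ne k$,

$$\langle c_j-c_k,q_j-q_k\rangle=|\xi_j-\xi_k|^2-\tfrac34\kappa^2>0 .$$

Fix $\theta$. We extend these data by the method of Minty [14]. The assignment $\xi_j\mapsto\kappa v_j/2$ has Lipschitz constant less than $1$, and by Kirszbraun's theorem it extends to a strict contraction $Q$ of $\mathbb C$. The map $(\mathrm{id}-Q)\circ(\mathrm{id}+Q)^{-1}$ is continuous and monotone, and it sends $q_j$ to $c_j$. Subtracting the identity gives an operator on $\mathbb C$ which satisfies (1) with $\mu(r)=r$ and takes the value $-\kappa v_j$ at $q_j$.

Condition (1) is preserved by convex combinations. A finite partition of unity on $\mathbb T^2$ thus gives operators $G_\theta$ on $\mathbb C$, jointly continuous and satisfying (1), such that

$$|G_\theta(q_j(\theta))+\kappa v_j|\le10^{-4}.$$

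For $b\in\mathbb C$ let $F_{\theta,b}(y)=G_\theta(y-b)$, $y\in\Gamma$. Suppose that $s(\theta,b)\in T(F_{\theta,b},\varepsilon)$ is continuous.

Let $H_j=\{b:\langle v_j,b\rangle\le0\}$. If $b\in H_j$ and the point $y=b+q_j$ belongs to $\Gamma$, then (8) gives

$$\langle F_{\theta,b}(y),y-v_j\rangle\ge\kappa\Big(1-\frac\kappa2-\frac{2h}3\Big)-10^{-4}\sqrt3>\frac3{13}.$$

Consequently the function $u_j=s-b-q_j$ does not vanish on $\mathbb T^2\times H_j$.

*Step 3: the obstruction.* As $|b|\to\infty$ we have $u_j=-b+O(1)$, uniformly in $\theta$. Contracting $H_j$ to a distant point shows that $u_j$ is homotopic to a constant, so it has a continuous logarithm $L_j$ on $\mathbb T^2\times H_j$. We normalize it by

$$L_j=\log_j(-b)+o(1)\qquad(|b|\to\infty),$$

where $\log_j$ is the branch whose imaginary part lies within $\pi/2$ of $2\pi j/3$.

For $j\ne k$ let $\Lambda_{jk}=L_j-L_k$ on $\mathbb T^2\times(H_j\cap H_k)$. This function never vanishes, because $q_j\ne q_k$. Comparing the branches, we find that at infinity

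$$\Lambda_{12}\to0,\qquad\Lambda_{23}\to0,\qquad\Lambda_{13}\to-2\pi\mathrm i .$$

The identity $e^{\Lambda_{jk}}-1=(q_k-q_j)/u_k$ then gives

$$\Lambda_{12}=\frac{q_1-q_2}b\,(1+o(1)),\qquad\Lambda_{23}=\frac{q_2-q_3}b\,(1+o(1)).$$

Each set $H_j\cap H_k$ contains a ray from $0$. Moving $b$ along it and using (9), we obtain at $b=0$

$$\Lambda_{12}\simeq e^{\mathrm i\theta_1},\qquad\Lambda_{23}\simeq e^{\mathrm i\theta_2},\qquad\Lambda_{13}\simeq1 .$$

Hence the arguments of $\Lambda_{12}/\Lambda_{13}$ and $\Lambda_{23}/\Lambda_{13}$ define a map of $\mathbb T^2$ into itself which is homotopic to the identity. Such a map is onto, so for some $\theta$ both quotients are negative real numbers. This is impossible, since their sum is $1$. ∎

**Remark 4.1.** The last step is a form of Arnold's relation for configurations of three points in the plane [3].

For the equilateral triangle, the critical tolerance with convex values lies between $\rho D^2/13$ and $\rho D^2/12$, while without convexity it is $\rho D^2/16$. We have not determined the exact tolerance with convex values when $R>D/2$.

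## 5. Applications.

Let $U$ be a compact metric space. Let $F$ and $F_n$ be functions from $U\times\Gamma$ to $V^*$ such that $F(x,\cdot)$ and $F_n(x,\cdot)$ belong to $\mathcal H_\mu$ for every $x$, and let $f,f_n$ be real functions on $U\times\Gamma$. For $\varepsilon>\varepsilon_\mu$ take a map $S$ as in Theorem 3.1 and put

$$\omega(x)=\inf_{y\in S(F(x,\cdot))}f(x,y),\qquad\omega_n(x)=\inf_{y\in S(F_n(x,\cdot))}f_n(x,y).$$

With these constraints, the conclusions of Theorem 4.1 in [9] hold under the same convergence assumptions. For $\mathcal H_\rho$ this includes the range $\rho D^2/16<\varepsilon<\rho D^2/4$, in which $\widehat T$ may be empty.

**Theorem 5.1.** *Assume that:*

1) *whenever $(x_n,y_n)\to(x,y)$, we have $F_n(x_n,y_n)\to F(x,y)$ and $f(x,y)\le\liminf f_n(x_n,y_n)$;*

2) *for every $(x,y)$ there is a sequence $\bar x_n\to x$ such that $\limsup f_n(\bar x_n,y_n)\le f(x,y)$ whenever $y_n\to y$.*

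*Then $\inf_U\omega_n\to\inf_U\omega$, and every cluster point of a sequence of minimizers of $\omega_n$ minimizes $\omega$.*

*Proof.* If $x_n\to x$, then $F_n(x_n,\cdot)\to F(x,\cdot)$ uniformly on $\Gamma$, so the corresponding values of $S$ converge in the Hausdorff metric. Assumption 1) and the compactness of $\Gamma$ give $\omega(x)\le\liminf\omega_n(x_n)$, and the same holds along subsequences.

Given $x$ and $y\in S(F(x,\cdot))$, take $\bar x_n$ as in 2) and points $y_n\in S(F_n(\bar x_n,\cdot))$ converging to $y$. This gives $\limsup_n\inf_U\omega_n\le f(x,y)$. The two inequalities and the compactness of $U$ yield both assertions. ∎

With a single real parameter, the obstruction of Section 4 disappears.

**Corollary 5.1.** *Every continuous path $x\mapsto F_x$ from $[0,1]$ to $\mathcal H_\mu$ admits a continuous path $y(x)\in T(F_x,\varepsilon)$ if and only if $\varepsilon>\varepsilon_\mu$.*

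*Proof.* Necessity follows from the proof of Proposition 2.2 i), which uses only a bounded interval of parameters.

If $\varepsilon>\varepsilon_\mu$, Proposition 3.2 gives a subdivision $0=x_0<\dots<x_m=1$ and points $y_k$ belonging to $C(F_x)$ for all $x\in[x_{k-1},x_k]$. Join $y_k$ to $y_{k+1}$ by a path in $C(F_{x_k})$. By compactness this path lies in $C(F_x)$ for $x$ in a small interval around $x_k$. Traverse it during that interval, and keep $y$ constant between these intervals. ∎

The next example uses a non-Euclidean norm.

**Example 5.1.** Consider symmetric two-player games with payoff matrix $A\in[0,1]^{n\times n}$. Let $\Gamma$ be the simplex of mixed strategies, with the $\ell^1$ norm, and let $F(y)=-Ay$. Then $T(F,\varepsilon)$ is the set of symmetric $\varepsilon$-equilibria.

A difference $u$ of two strategies has the form $\frac12\|u\|_1(p-q)$ with $p,q\in\Gamma$, so $\langle Au,u\rangle\le\frac12\|u\|_1^2$. Thus $\rho=1/2$ and $D=2$. For every $n\ge2$ and every $\varepsilon>1/8$, a symmetric $\varepsilon$-equilibrium can therefore be followed continuously along any path of such games.

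This fails for $\varepsilon=1/8$ and $n=2$. For

$$A_x=\begin{pmatrix}1&x\\0&1-x\end{pmatrix},\qquad0\le x\le1,$$

the strategy $(3/4,1/4)$ has gap $(1+x)/8$, and at $x=1$ every $\frac18$-equilibrium has first coordinate at least $7/8$. A continuous path of $\frac18$-equilibria must then have first coordinate at least $3/4$ at $x=0$. Continue the family to $x\in[-1,0]$ by exchanging the two pure strategies. The same argument forces that coordinate to be at most $1/4$, a contradiction.
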